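\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{\textbf{Remark}}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\bu}{\mathbf{u}}

\title{The Sharp Radius of All-Time Concentration\\ for TD(0) with Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the worst-case radius of the ball that contains all iterates of online TD(0) with linear function approximation from a time $n_0$ onward. Our lower and upper bounds match up to factors that depend only on the discount factor. The radius is the sum of a fluctuation, which does not depend on the conditioning of the features, and a drift caused by the order in which the samples arrive. We construct a chain on which this drift occurs along every sample path. It follows that, for a given dimension and mixing time, the iterates obey an all-time bound free of the smallest eigenvalue of the feature covariance if and only if the non-increasing stepsizes satisfy $a(n)=O(n^{-1/3})$. The best earlier bound of this kind needs square-summable stepsizes. With independent samples the drift is absent, and every polynomially decaying stepsize admits such a bound.
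\end{abstract}

\section{Introduction}

TD(0) with linear function approximation estimates the value function of a fixed policy by updating a weight vector $x_n$ along one trajectory of a Markov chain \cite{TVR}. Chandak and Borkar \cite{CB} proved an all-time bound for it: if $x_{n_0}$ is close to the limit $x^*$, then with high probability every later iterate stays in a ball around $x^*$. In this paper we determine how small that ball can be made.

The radius in \cite{CB} has two parts. One comes from martingale noise. The other is proportional to the stepsize $a(n_0)$ and is left over from the Poisson equation. Both are divided by the contraction gap of the mean iteration, which is at most a constant times the smallest eigenvalue $\omega$ of the feature covariance. Two comments in \cite{CB} prompted our work. Remark 3 there traces the second part to the way Markov noise is handled in the proof. Section 2.1 there explains that contraction is what permits stepsizes of order $n^{-d_2}$ for every $d_2\in(0,1]$, and not only square-summable ones. So one may ask whether the Poisson term is really present, and when contraction is really needed.

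We answer both questions. In the martingale part, the factor $1/\omega$ can be removed altogether. In the Poisson part it can be reduced to $1/\sqrt{\omega}$, and for slowly varying stepsizes no further. That part reflects an actual motion of the iterates: we build a chain on which the order of the samples pushes them away from $x^*$ on every sample path. The distance travelled depends on the whole stepsize sequence, and the formula for it reveals a threshold at $d_2=1/3$. For $d_2>1/3$, the radius tends to zero with $n_0$, uniformly in $\omega$. For $d_2<1/3$, iterates started at $x^*$, however late, can move arbitrarily far away, although the dimension, the mixing time and the bounds on the rewards and features are all fixed. No such threshold exists when transitions are sampled independently.

\subsection{Related Works}

Bounds valid from some time on go back to the lock-in estimates of \cite{Borkar02}; see also \cite{TB,CBD}. All-time bounds with a shrinking radius are given in \cite{CMZ,Chandak26} for martingale noise and in \cite{Qian,AMZ,LLZ} for Markov noise. Their constants depend on the rate of contraction or stability of the mean iteration. The lower bounds in \cite{CMZ,AMZ,LLZ} concern the shape of the tail for general stochastic approximation. They do not address how the radius for TD(0) depends on conditioning, mixing and dimension.

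The closest results are those of Lee and Orabona, who bound the iterates of unprojected TD(0) without reference to $\omega$, in mean square \cite{LO25} and for all time with high probability \cite[Theorem 4.1]{LO26}. The latter theorem is dimension-free and assumes $\sum_n a(n)^2<\infty$. We show that in a fixed dimension the exact condition is $a(n)=O(n^{-1/3})$, and that the exponent $1/2$ is forced once the bound must also be dimension-free.

It is known that correlated samples give constant-stepsize iterations a bias proportional to the stepsize. See \cite{Luo} for cyclic least squares, and \cite{Nagaraj,HCX,DMNS} for Markov data and the role of the mixing time. Our example builds on this effect. What we add is the exact worst-case size of the resulting excursion for an arbitrary non-increasing stepsize sequence.

Several ingredients of the proofs have precedents. For least squares with independent samples, the stationary covariance of the iterates has a bound free of $\omega$ \cite{Jain}. Direction-wise tail bounds for linear stochastic approximation with independent samples appear in \cite{DMNSSW}. As in \cite{CB}, we use a Poisson equation and stop the iterates when they leave a ball. Lemma \ref{lem:energy} follows the idea of the worst-case analysis of Schapire and Warmuth \cite{SW}. The grouping of signs in Section \ref{sec:lower} is the standard device for lower tail estimates of Rademacher sums \cite{MS}.

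\subsection{Outline and Notation}

Section \ref{sec:background} describes the algorithm and the class of problems. Section \ref{sec:main} states the two bounds and their consequences, and Section \ref{sec:proof} proves them. Appendix \ref{app:ineq} lists the standard inequalities that we use. Appendix \ref{app:proofs} proves the lemmas and the corollary.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\bu_1,\dots,\bu_d$ for the standard basis of $\RR^d$. The positive constants $c,C$, and those implied by $O(\cdot)$ in proofs, depend only on the discount factor $\gamma$ and may change from line to line.

\section{Background on TD(0)}\label{sec:background}

Let $\{Y_n\}$ be an irreducible aperiodic Markov chain on a finite set $\Scal$, with transition matrix $P$ and stationary distribution $\pi$. State $s$ has a reward $r(s)$ and a feature vector $\varphi(s)\in\RR^d$. Fix $\gamma\in(0,1)$ and put $\psi(s,s')=\varphi(s)-\gamma\varphi(s')$. Online TD(0) is the iteration
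\begin{equation}\label{TD}
x_{n+1}=x_n+a(n)\varphi(Y_n)\big(r(Y_n)-\psi(Y_n,Y_{n+1})^Tx_n\big).
\end{equation}
Writing $E_\pi$ for expectation under the stationary chain, define
\[
\Sigma=E_\pi[\varphi(Y_0)\varphi(Y_0)^T],\qquad A=E_\pi[\varphi(Y_0)\psi(Y_0,Y_1)^T],\qquad x^*=A^{-1}E_\pi[\varphi(Y_0)r(Y_0)].
\]
The temporal difference at the limit is $\xi(s,s')=r(s)-\psi(s,s')^Tx^*$. It satisfies $E_\pi[\varphi(Y_0)\xi(Y_0,Y_1)]=0$. By \emph{independent sampling} we mean \eqref{TD} with the pairs $(Y_n,Y_{n+1})$ replaced by independent draws from the law $\pi(s)P(s,s')$.

\subsection{Assumptions}

\begin{enumerate}
\item For an integer $\tau\ge1$ and numbers $\omega\in(0,1]$ and $\sigma>0$, let $\Ccal(d,\tau,\omega,\sigma)$ be the class of instances $(P,r,\varphi)$ such that, for all $s,s'$,
\[
\|\varphi(s)\|\le1,\qquad \Sigma\succeq\omega I,\qquad \|P^\tau(s,\cdot)-P^\tau(s',\cdot)\|_{TV}\le\tfrac12,
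\]
and $|\xi(s,s')|\le\sigma$ whenever $P(s,s')>0$. The number of states is unrestricted.
\item The stepsizes are positive and non-increasing, with $a(n)\to0$ and $\sum_na(n)=\infty$.
\end{enumerate}
In \cite{CB} the features are scaled down by a constant depending on $\gamma$. This is only a change of units: features $\lambda\varphi$ with stepsizes $a(n)$ produce the iterates $x_n/\lambda$, where $x_n$ comes from features $\varphi$ with stepsizes $\lambda^2a(n)$.

Throughout, the iteration is started at time $n_0$ from an arbitrary fixed pair $(x_{n_0},Y_{n_0})$. By the Markov property, our statements apply equally to a run from time $0$, conditionally on its history up to $n_0$.

\subsection{Formulation as a Stochastic Approximation Iteration}\label{sec:SA}

In the lemmas and their applications we move the time origin to $n_0$. Thus
\[
a_k=a(n_0+k),\qquad t_k=a_0+\dots+a_{k-1},\qquad e_k=x_{n_0+k}-x^*,
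\]
and $Y_k$ stands for $Y_{n_0+k}$. Put $\delta_k=\xi(Y_k,Y_{k+1})-\psi(Y_k,Y_{k+1})^Te_k$ and $Z_k=\varphi(Y_k)\delta_k+Ae_k$. Then $e_{k+1}=e_k+a_k\varphi(Y_k)\delta_k=(I-a_kA)e_k+a_kZ_k$, so that
\begin{equation}\label{voc}
e_m=\Gamma_{0,m}e_0+\sum_{k=0}^{m-1}a_k\Gamma_{k+1,m}Z_k,\qquad \Gamma_{p,q}:=\prod_{k=p}^{q-1}(I-a_kA).
\end{equation}
The next lemma describes the mean iteration. Let $\|w\|_\Sigma^2=w^T\Sigma w$. Parts (b) and (c) do not involve $\omega$, and they will take the place of contraction.

\begin{lemma}\label{lem:mean}
Let $a_0\le(1-\gamma)/4$. For $p<q$ and $w\in\RR^d$,
\begin{enumerate}[(a)]
\item $\|\Gamma_{p,q}\|\le e^{-(1-\gamma)\omega(t_q-t_p)/2}$ and $\|\Gamma_{p,q}^{-1}\|\le e^{4(t_q-t_p)}$;
\item $Q_{p,q}(w):=\sum_{k=p}^{q-1}a_k\|\Gamma_{k+1,q}^Tw\|_\Sigma^2\le C\|w\|^2$;
\item $\|\Gamma_{p,q}^Tw\|_\Sigma^2\le C\|w\|^2/(t_q-t_p)$.
\end{enumerate}
\end{lemma}

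\section{Main Result}\label{sec:main}

Let $b_{n_0}(m)=\sum_{k=n_0}^ma(k)$. For a failure probability $e^{-L}$, define
\begin{align*}
\kappa&=\tau\sup_{m\ge n_0}a(m)\Big(d+L+\log\big(1+b_{n_0}(m)\big)\Big),\\
\Lambda&=\sup_{m\ge n_0}a(m)\sqrt{\min\{b_{n_0}(m),\,1/\omega\}}.
\end{align*}
Our main result is the following lower bound.

\begin{theorem}\label{thm:lower}
There are $c_0,c>0$, depending only on $\gamma$, with the following property. Let $d\ge4$, $\tau\ge1320$, $\omega\le1/(24d)$ and $\tau a(n_0)\le c_0$. Then $\Ccal(d,\tau,\omega,\sigma)$ contains an instance for which the following hold from every initial condition $(x_{n_0},Y_{n_0})$.
\begin{enumerate}[(a)]
\item If $\Lambda>2a(n_0)$, then on every sample path
\[
\sup_{m\ge n_0}\|x_m-x^*\|\ge c\,\sigma\tau\Lambda .
\]
\item Suppose that $L\ge5$, $\kappa\le c_0$, and
\begin{equation}\label{reg}
a(m)\ge a(n_0)/2\quad\text{whenever } b_{n_0}(m-1)\le d .
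\end{equation}
Then, with probability greater than $e^{-L}$,
\[
\sup_{m\ge n_0}\|x_m-x^*\|\ge c\,\sigma\big(\sqrt\kappa+\tau\Lambda\big).
\]
\end{enumerate}
\end{theorem}

The second theorem shows that no instance is worse.

\begin{theorem}\label{thm:upper}
There are $c_0,C>0$, depending only on $\gamma$, with the following property. Let $L\ge1$ and $\kappa\le c_0$. For any instance in $\Ccal(d,\tau,\omega,\sigma)$ and any initial condition with $\|x_{n_0}-x^*\|\le\epsilon$, with probability at least $1-e^{-L}$,
\[
\|x_m-x^*\|\le e^{-(1-\gamma)\omega b_{n_0}(m-1)/2}\,\epsilon+C\big(\sqrt\kappa\,(\sigma+\epsilon)+\sigma\tau\Lambda\big)\qquad\forall\, m\ge n_0 .
\]
Under independent sampling the same holds with $\tau$ replaced by $1$ in $\kappa$, and with the term $\sigma\tau\Lambda$ deleted.
\end{theorem}

Let $\Rcal(n_0,\omega)$ be the infimum of the $\rho$ for which $\PP(\sup_{m\ge n_0}\|x_m-x^*\|>\rho)\le e^{-L}$ holds for every instance in $\Ccal(d,\tau,\omega,\sigma)$ and every $Y_{n_0}$, when $x_{n_0}=x^*$. Under the hypotheses of Theorem \ref{thm:lower}(b), with the smaller of the two constants $c_0$, the theorems give
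\[
\Rcal(n_0,\omega)\asymp\sigma\big(\sqrt\kappa+\tau\Lambda\big),
\]
with constants depending only on $\gamma$.

\begin{remark}
The contraction factor $\alpha$ in \cite[Lemma 1]{CB} satisfies $1-\alpha\le2\lambda_{\min}(\Sigma)$. Theorem 1 of \cite{CB} divides both parts of its radius by a number less than $1-\alpha$, and it requires $a(n_0)$ to be small relative to $1-\alpha$. In Theorem \ref{thm:upper}, neither the fluctuation $\sigma\sqrt\kappa$ nor the condition on $n_0$ involves $\omega$. The drift $\sigma\tau\Lambda$ is at most $\sigma\tau a(n_0)/\sqrt\omega$. It has exactly this order when the stepsize stays above $a(n_0)/2$ until $b_{n_0}$ reaches $1/\omega$. So no other treatment of Markov noise can eliminate the Poisson term.
\end{remark}

\begin{remark}
Let $a(n)=d_3(n+1)^{-d_2}$ with $0<d_2<1$, and let $n_0$ be large. Then \eqref{reg} holds and $b_{n_0}(m)\asymp(m-n_0+1)m^{-d_2}$. Hence $\kappa\asymp\tau n_0^{-d_2}(d+L+\log n_0)$ and
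\[
\Lambda\asymp\begin{cases}
n_0^{-d_2}\,\omega^{-1/2},&\text{if }\omega\ge n_0^{d_2-1},\\[2pt]
n_0^{(1-3d_2)/2},&\text{if }\omega<n_0^{d_2-1}\text{ and }d_2\ge1/3,\\[2pt]
\omega^{-(1-3d_2)/(2-2d_2)},&\text{if }\omega<n_0^{d_2-1}\text{ and }d_2<1/3,
\end{cases}
\]
with constants depending on $d_2$ and $d_3$. For badly conditioned features, the drift overtakes the fluctuation as $d_2$ falls below $1/2$. It becomes unbounded as $d_2$ falls below $1/3$. The following corollary covers general stepsizes.
\end{remark}

\begin{corollary}\label{cor}
Fix $\gamma$, $\sigma$, $d\ge4$, $\tau\ge1320$ and $L\ge1$, and let $\Rcal(n_0)=\sup_{0<\omega\le1/(24d)}\Rcal(n_0,\omega)$.
\begin{enumerate}[(a)]
\item $\Rcal(n_0)<\infty$ for all large $n_0$ if and only if $\sup_nn\,a(n)^3<\infty$.
\item $\Rcal(n_0)\to0$ as $n_0\to\infty$ if and only if $n\,a(n)^3\to0$.
\item Under independent sampling, the corresponding radius tends to $0$ whenever $a(n)\log n\to0$.
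\end{enumerate}
\end{corollary}

\begin{remark}
Inequality \eqref{dimterm} below needs neither \eqref{reg} nor $\kappa\le c_0$. Take $m$ large and $d=\lfloor b_{n_0}(m)\rfloor$. It then gives a squared excursion of at least $c\sigma^2\tau(m-n_0)a(m)^2$, with probability at least $1/96$. A high-probability bound free of both $\omega$ and $d$ therefore requires $a(n)=O(n^{-1/2})$. In particular, the exponent $1/2$ in \cite[Theorem 4.1]{LO26} cannot be lowered.
\end{remark}

\section{Proof of the Main Result}\label{sec:proof}

We use the shifted time of Section \ref{sec:SA}. In it, $\kappa=\tau\sup_ka_k(d+L+\log(1+t_{k+1}))$ and $\Lambda=\sup_ka_k\min\{t_{k+1},1/\omega\}^{1/2}$. The constant $c_0$ is taken as small as the argument requires.

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

By scaling the rewards and the iterates, we may take $\sigma=1$.

\paragraph{The instance.}
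Let $N=\lfloor\tau/660\rfloor-1$, so that $N\ge1$ and $\tau/1980\le N\le\tau$. Let $\ell=6(N+1)$. Take $\eta>0$ with $12\omega\le\eta^2\le1/4$, to be chosen later, and put $\chi=\sqrt{1-\eta^2}$.

A \emph{run} with data $(\phi,\rho)$ consists of $N$ successive states with feature $\phi$ and reward $\rho$, followed by one state with zero feature and reward. A \emph{cycle} consists of the six runs
\[
\begin{array}{c|cccccc}
\text{run}&1&2&3&4&5&6\\\hline
\phi&\bu_1&\chi\bu_1-\eta\bu_2&\bu_1&\chi\bu_1+\eta\bu_2&\bu_3&\bu_\iota\\
\rho&1&0&-1&0&\varsigma&\varsigma'
\end{array}
\]
followed by $U$ further states with zero feature and reward. The labels $\varsigma,\varsigma'\in\{-1,1\}$, $\iota\in\{4,\dots,d\}$ and $U\in\{1,\dots,\ell\}$ are drawn uniformly and independently at the start of each cycle. The state of the chain is the current set of labels together with the position in the cycle. A cycle lasts at most $2\ell\le24N$ steps.

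\begin{lemma}\label{lem:instance}
This instance belongs to $\Ccal(d,\tau,\omega,1)$, and $x^*=0$.
\end{lemma}

Runs 1 and 3 raise and lower the first coordinate. Runs 2 and 4 pass it on to the second coordinate with opposite signs. These two transfers do not cancel, because the first coordinate is higher during run 2 than during run 4. This produces the drift. Runs 5 and 6 produce the fluctuation.

Within a run, \eqref{TD} reads $x\mapsto x+a_k\phi(\rho-\nu_k\phi^Tx)$, where $\nu_k=1-\gamma$ for the first $N-1$ steps and $\nu_k=1$ for the $N$th. States with zero feature cause no update. Call $h=\sum a_k$, summed over these $N$ steps, the \emph{mass} of the run. Since $\|\phi\|=1$, the whole run acts as
\begin{equation}\label{run}
x\mapsto x+\phi\,(\alpha\rho-\beta\,\phi^Tx),\qquad h-h^2\le\alpha\le h,\qquad \sum a_k\nu_k-h^2\le\beta\le\sum a_k\nu_k .
\end{equation}
Here $\alpha=\sum_ka_k\prod_{i>k}(1-a_i\nu_i)$ and $\beta=1-\prod_k(1-a_k\nu_k)$.

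The linear part of every step has norm at most $1$. Hence the iterates started from $0$, on the same sample path, have norm at most $\|e_k\|+\|e_0\|\le2\sup_k\|e_k\|$. We may therefore assume $e_0=0$.

Let $0<k_1<k_2<\cdots$ be the starting times of the cycles that begin after time $0$, so $k_1\le24N$. Put $h_j=Na_{k_j}$ and $h_0=Na_0\le c_0$.

\paragraph{Part (a).}
Choose $m$ such that, with $T=t_{m+1}$,
\begin{equation}\label{choice}
a_m\min\{T,1/\omega\}^{1/2}\ge\Lambda/2>a_0 .
\end{equation}
Then $T>1$. Take $\eta^2=\max\{12\omega,1/(4T)\}\le1/4$, and put $h_*=Na_m$. Let $J$ be the last $j$ with $k_j\le m$. Since $T\le24(h_0+h_1+\dots+h_J)$, we have $\sum_{j=1}^Jh_j\ge T/48$. With \eqref{choice} this gives
\begin{equation}\label{S}
S:=\sum_{j=1}^Jh_j^2\ \ge\ h_*\sum_{j=1}^Jh_j\ \ge\ \frac{h_*T}{48}\ \ge\ \frac{h_0}{48}.
\end{equation}

Write $y$ and $z$ for the first two coordinates of the iterate. Let $\theta\in(0,1]$, and suppose that
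\begin{equation}\label{contra}
\eta|z|\le\theta h_*\quad\text{at all times.}
\end{equation}
We derive a contradiction for a small $\theta$ depending only on $\gamma$. None of the constants below depends on $\theta$.

Fix $j\le J$. Put $\varepsilon_j=h_j^2+h_j-h_{j+1}$ and $\nu=1-\gamma+\gamma/N$. Every stepsize in cycle $j$ lies between $h_{j+1}/N$ and $h_j/N$. By \eqref{run}, the coefficients of its $i$th run satisfy
\[
0\le\alpha_i,\beta_i\le h_j,\qquad \alpha_i=h_j+O(\varepsilon_j),\qquad\beta_i=\nu h_j+O(\varepsilon_j),\qquad\beta_i\ge c\,h_{j+1}.
\]
Let $y_j,z_j$ be the values at time $k_j$, and let $y^{(i)}$ be the value after run $i$. By \eqref{run}, \eqref{contra} and $h_*\le h_j$,
\begin{align*}
y^{(1)}&=(1-\beta_1)y_j+\alpha_1,& y^{(2)}&=(1-\chi^2\beta_2)y^{(1)}+O(h_j^2),\\
y^{(3)}&=(1-\beta_3)y^{(2)}-\alpha_3,& y_{j+1}&=(1-\chi^2\beta_4)y^{(3)}+O(h_j^2).
\end{align*}
Thus $|y_{j+1}|\le(1-\beta_1)|y_j|+C\varepsilon_j$. Also $\varepsilon_j\le h_0h_{j+1}+2(h_j-h_{j+1})$ and $h_{j+1}\le C\beta_1$, so
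\[
|y_{j+1}|\le\max\{|y_j|,Ch_0\}+C(h_j-h_{j+1}).
\]
We have $|y_1|\le24h_0$, since a step increases the norm by at most $a_0$. It follows that $y_j$ and all the $y^{(i)}$ are $O(h_0)$, for every $j\le J$. In particular, $y^{(1)}-y^{(3)}=\alpha_3+O(h_0h_j)$.

Only runs 2 and 4 change $z$. By \eqref{run} and \eqref{contra},
\begin{align*}
\frac{z_{j+1}-z_j}{\eta}&=\chi\big(\beta_2y^{(1)}-\beta_4y^{(3)}\big)+O(\theta h_j^2)\\
&=\chi\beta_2\big(y^{(1)}-y^{(3)}\big)+\chi(\beta_2-\beta_4)y^{(3)}+O(\theta h_j^2)\\
&=\chi\nu h_j^2+O(h_0\varepsilon_j+\theta h_j^2).
\end{align*}
By \eqref{S}, $\sum_{j\le J}\varepsilon_j\le S+h_0\le49S$. Moreover $\chi\nu\ge\frac{\sqrt3}{2}(1-\gamma)$. So, if $c_0$ and $\theta$ are small enough,
\[
\eta\,(z_{J+1}-z_1)\ge\frac{1-\gamma}2\,\eta^2S\ge\frac{1-\gamma}{96}\,\eta^2Th_*\ge\frac{1-\gamma}{384}\,h_* .
\]
This contradicts \eqref{contra} once $\theta<(1-\gamma)/768$. On every sample path, therefore, $\sup_k\|e_k\|\ge\theta h_*/\eta$. By \eqref{choice} and the choice of $\eta$, this is at least $c\tau\Lambda$.

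\paragraph{Part (b).}
If $\Lambda>2a_0$, keep the value of $\eta$ from part (a). Otherwise take $\eta=1/2$, and note that $\tau\Lambda\le2\sqrt\kappa$. In both cases it suffices to show that $\sup_k\|e_k\|^2\ge c\kappa$ with probability greater than $e^{-L}$. We condition on all the cycle lengths. The coefficients in \eqref{run} are then deterministic, and the other labels of cycles $1,2,\dots$ remain independent and uniform.

Let step $k$ occupy the interval $[t_k,t_{k+1}]$. We use the following observation twice.
\begin{quote}
$(*)$ Consider an interval of length $\lambda$ such that every step meeting it has $24Na_k\le\lambda/4$. Then the fifth runs of the cycles lying in its interior have total mass at least $\lambda/96$. The same holds for the sixth runs.
\end{quote}
Indeed, each cycle covers at most $\lambda/4$ of the interval. Discard the two cycles at the ends and the first interior cycle. The remaining cycles cover at least $\lambda/4$, and each of them has length at most $24$ times the mass of any run of the preceding cycle.

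\emph{The dimension.} We claim that, for any $m$ with $t_{m+1}\ge d$,
\begin{equation}\label{dimterm}
\PP\Big(\sup_k\|e_k\|^2\ge c\,\tau a_md\Big)\ge\frac1{96}.
\end{equation}
Let $d'=d-3$. Let $1,\dots,J$ be the cycles in the interior of $[0,d'/4]$, and let $\alpha_j,\beta_j$ be the coefficients of their sixth runs. Each of these runs has mass at least $Na_m$. So $(*)$ gives $W:=\sum_j\alpha_j^2\ge c\tau a_md$. After cycle $J$, coordinates $4,\dots,d$ of the iterate equal $X+X'$, where $X'$ does not depend on $\varsigma'_1,\dots,\varsigma'_J$ and
\[
X=\sum_{j\le J}\varsigma'_j\,g_j\,\bu_{\iota_j},\qquad g_j=\alpha_j\prod_{j<i\le J,\ \iota_i=\iota_j}(1-\beta_i).
\]
We have $0\le g_j\le\alpha_j$ and $Eg_j^2\ge\alpha_j^2(1-2\sum_i\beta_i/d')\ge\alpha_j^2/2$. Hence $E\|X\|^2\ge W/2$ and $E\|X\|^4\le3W^2$. By \eqref{PZ}, $\PP(\|X\|^2\ge W/4)\ge1/48$. Since $X'+X$ and $X'-X$ have the same law, and one of them has norm at least $\|X\|$, \eqref{dimterm} follows.

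\emph{The confidence level and the horizon.} We claim that, for any $m$ with $T=t_{m+1}\ge d$,
\begin{equation}\label{logterm}
\PP\Big(\sup_k\|e_k\|^2\ge c\,\tau a_m\big(L+\log(1+T)\big)\Big)>e^{-L}.
\end{equation}
Let $n=\lfloor T/2\rfloor$ and $K=\lfloor(L-1+\log n)/\log24\rfloor\ge1$. Then
\[
c\big(L+\log(1+T)\big)\le K\le L+\log(1+T/2).
\]
Take $n$ consecutive windows of length $1$ in $[T/2,T]$, and cut each into $K$ equal parts. Every step meeting $[T/2,T]$ has $\tau a_kK\le\kappa$, so $(*)$ applies to each part.

Consider the third coordinate of the iterate after the last interior cycle of a window. It is a linear function of the signs $\varsigma_j$. The sign of an interior cycle has coefficient at least $c$ times the mass of its fifth run, and that mass is at least $Na_m$. Let $X_i$ be the contribution of the cycles in the interior of the $i$th part, and let $X_0$ be the contribution of all other cycles. By $(*)$, $EX_i^2\ge cNa_m/K$ for $1\le i\le K$. By \eqref{PZ} and symmetry, each of the events $\{\pm X_i\ge c\sqrt{Na_m/K}\}$ has probability at least $1/24$.

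Condition on the signs that enter $X_0$, which include those of all earlier windows. With probability at least $24^{-K}$, all of $X_1,\dots,X_K$ are this large and agree in sign with $X_0$. The third coordinate then has modulus at least $c\sqrt{Na_mK}$. This happens in at least one window with probability at least
\[
1-(1-24^{-K})^n\ge1-\exp(-e^{1-L})>e^{-L},
\]
which proves \eqref{logterm}.

By \eqref{reg}, the first $m$ with $t_{m+1}\ge d$ has $a_m\ge a_0/2$. Hence some $m$ with $t_{m+1}\ge d$ satisfies $\tau a_m(d+L+\log(1+t_{m+1}))\ge\kappa/4$. For this $m$, use whichever of \eqref{dimterm} and \eqref{logterm} has the larger threshold. Since $1/96>e^{-5}$, the proof is complete. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Fix $R>0$, to be chosen at the end, and let $\zeta=\inf\{k:\|e_k\|>R\}$. The following lemma bounds the noise accumulated over one interval.

\begin{lemma}\label{lem:cell}
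Let $a_0\le(1-\gamma)/4$, $p<q$, $u\ge d$ and $a_p\tau u\le1$. Put $T=t_q-t_p$. With probability at least $1-e^{-u}$, for all $w\in\RR^d$ and all $n$ with $p<n\le\min\{q,\zeta\}$,
\begin{equation}\label{cell}
\Big|w^T\sum_{k=p}^{n-1}a_k\Gamma_{k+1,q}Z_k\Big|\le C\big(\sigma+R+\sigma\tau a_p\sqrt T\big)\sqrt{a_p\tau u}\,\|w\|+C\sigma\tau a_p\sqrt{T\,Q_{p,q}(w)} .
\end{equation}
Under independent sampling this holds with $\tau=1$ and with right side $C(\sigma+R)\sqrt{a_pu}\,\|w\|$.
\end{lemma}

\paragraph{Partition of time.}
For $j\ge0$, \emph{block} $j$ is the set of $k$ with $\lfloor\omega t_k\rfloor=j$. Let $\bar a_j$ be its first stepsize. Cut each block into \emph{cells}, the maximal intervals on which $\lfloor\log_2(a_0/a_k)\rfloor$ is constant, and number them $l=0,1,\dots$ within the block. For a cell $I=[p,q)$ write $a_I=a_p$ and $T_I=t_q-t_p$. If $I$ is cell $l$ of block $j$, then
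\begin{equation}\label{cellfacts}
a_I\le2a_{q-1},\qquad a_I\le2^{1-l}\bar a_j,\qquad T_I\le2\min\{t_q,1/\omega\},\qquad a_I\sqrt{T_I}\le3\Lambda .
\end{equation}

We apply Lemma \ref{lem:cell} to two families of intervals. The first consists of the cells, with
\[
u_I=d+L+2+2\log(1+j)+2\log(1+l).
\]
Since $j\le t_k$ for every $k$ in block $j$, we have
\begin{equation}\label{uI}
a_I\tau u_I\le2^{2-l}(1+l)\kappa\le4\kappa .
\end{equation}
For the second family, call $q'$ a \emph{checkpoint} if $\lfloor t_{q'}\rfloor>\lfloor t_{q'-1}\rfloor$. For each checkpoint take the interval $[p,q')$, where $p$ is the start of the cell containing $q'-1$, with $u=d+L+2+2\log(1+\lfloor t_{q'}\rfloor)$. Here too $a_p\tau u\le4\kappa$.

The failure probabilities add up to at most $5e^{-d-L-2}\le e^{-L}$. We work on the event that all these applications succeed. Put $B=\sigma+R+3\sigma\tau\Lambda$.

Let $m$ be an integer with $1\le m\le\zeta$. Let $m-1$ lie in the cell $[p_0,q_0)$ of block $j_0$. We bound the sum in \eqref{voc} cell by cell.

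\paragraph{The current cell.}
Let $q'$ be the smaller of $q_0$ and the first checkpoint that is at least $m$. Then $t_{q'}-t_m\le2$. By Lemma \ref{lem:mean}(a),(b), \eqref{cell} and \eqref{cellfacts},
\[
\Big\|\sum_{k=p_0}^{m-1}a_k\Gamma_{k+1,m}Z_k\Big\|\le\|\Gamma_{m,q'}^{-1}\|\,\Big\|\sum_{k=p_0}^{m-1}a_k\Gamma_{k+1,q'}Z_k\Big\|\le C\big(B\sqrt\kappa+\sigma\tau\Lambda\big).
\]

\paragraph{The earlier cells.}
Take a unit vector $v$. For each earlier cell $I=[p,q)$, use \eqref{cell} with $n=q$ and $w_I=\Gamma_{q,m}^Tv$. If $I$ lies in block $j$, then Lemma \ref{lem:mean}(a) gives $\|w_I\|\le Ce^{-c(j_0-j)}$. By \eqref{uI}, the first terms on the right of \eqref{cell} therefore add up to at most $CB\sqrt\kappa$. For the second terms we show that
\begin{equation}\label{driftsum}
\sum_Ia_I\sqrt{T_I\,Q_{p,q}(w_I)}\le C\Lambda .
\end{equation}
In a block $j\ge1$ we have $\bar a_j\le\Lambda\sqrt\omega$. So its cell $l$ contributes at most $C2^{-l}e^{-c(j_0-j)}\Lambda$, and these contributions sum to at most $C\Lambda$.

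It remains to treat the earlier cells in block $0$, if there are any. Let their union be $[0,q_*)$, and put $T=t_{q_*}\le2/\omega$. For $k<q_*$ we have $a_k\le\Lambda\sqrt{2/t_{k+1}}$.

A cell with $t_q>T/2$ has $a_I\le4\Lambda/\sqrt T$. Distinct cells have $a_I$ in distinct dyadic ranges, so these $a_I$ add up to at most $C\Lambda/\sqrt T$. By Lemma \ref{lem:mean}(b), such cells contribute at most $C\Lambda$.

For a cell with $t_q\le T/2$, every $k\in I$ has $t_m-t_{k+1}\ge T/2$. Lemma \ref{lem:mean}(c) gives
\[
Q_{p,q}(w_I)=\sum_{k\in I}a_k\|\Gamma_{k+1,m}^Tv\|_\Sigma^2\le CT_I/T .
\]
So these cells contribute at most
\[
\frac C{\sqrt T}\sum_Ia_IT_I\le\frac C{\sqrt T}\sum_{k<q_*}a_k^2\le\frac{C\Lambda}{\sqrt T}\sum_{k<q_*}\frac{a_k}{\sqrt{t_{k+1}}}\le C\Lambda .
\]
This proves \eqref{driftsum}.

\paragraph{Removing the stopping time.}
We have found a constant $C_1$, independent of $R$, such that
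\begin{equation}\label{track}
\|e_m-\Gamma_{0,m}e_0\|\le C_1\big(\sqrt\kappa\,(\sigma+R)+\sigma\tau\Lambda\big)\quad\text{for all integers }m\le\zeta .
\end{equation}
Choose $R=2\epsilon+\sigma+2C_1\sigma\tau\Lambda$, and take $c_0$ with $C_1\sqrt{c_0}\le1/2$. Then \eqref{track} gives $\|e_m\|\le R$ for all $m\le\zeta$, which forces $\zeta=\infty$. The theorem now follows from \eqref{track} and Lemma \ref{lem:mean}(a). Under independent sampling the argument is the same, with every term containing $\Lambda$ absent. \qed

\section{Conclusions}

The worst-case all-time radius of online TD(0) is of order $\sigma(\sqrt\kappa+\tau\Lambda)$. Conditioning enters it only through the drift created by sampling along a trajectory. Several questions remain. We have not optimized the dependence on $\gamma$, and the condition $\kappa\le c_0$ excludes the far tail, where $\tau a(n_0)L$ is large. Our example does not require the value function to lie in the span of the features, and under that requirement the dependence on $\tau$ may be better. It would also be useful to know whether bias corrections such as extrapolation \cite{HCX} lower the threshold $1/3$, and what the radius is for TD($\lambda$).

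\appendix
\section{Standard Inequalities}\label{app:ineq}

\emph{Freedman's inequality} \cite{Freedman}. Let $\{X_k\}$ be real martingale differences for a filtration $\{\mathcal F_k\}$, with $|X_k|\le b$. Then for $v,u>0$,
\begin{equation}\label{freedman}
\PP\Big(\exists n:\ \Big|\sum_{k\le n}X_k\Big|\ge\sqrt{2vu}+2bu\ \text{ and }\ \sum_{k\le n}E[X_k^2|\mathcal F_{k-1}]\le v\Big)\le2e^{-u}.
\end{equation}

\emph{The Paley--Zygmund inequality.} For $W\ge0$ with $0<EW^2<\infty$,
\begin{equation}\label{PZ}
\PP(W\ge EW/2)\ge\frac{(EW)^2}{4EW^2}.
\end{equation}
We combine it with the following fact. If $X=\sum_j\varsigma_jv_j$ with fixed vectors $v_j$ and independent uniform signs $\varsigma_j$, then $E\|X\|^2=\sum_j\|v_j\|^2$ and $E\|X\|^4\le3(\sum_j\|v_j\|^2)^2$.

\emph{Nets.} The unit sphere of any norm on $\RR^d$ has a $1/2$-net, in that norm, with at most $5^d$ points. The maximum modulus of a linear functional on the sphere is at most twice its maximum modulus on the net.

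\section{Technical Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:mean}}

By stationarity and the Cauchy--Schwarz inequality,
\[
|y^TAx|\le2\|x\|_\Sigma\|y\|_\Sigma,\qquad x^TAx\ge(1-\gamma)\|x\|_\Sigma^2 .
\]
Since $\|y\|_\Sigma\le\|y\|$, it follows that $\|Ax\|\le2\|x\|_\Sigma$ and $\|A^Tx\|\le2\|x\|_\Sigma$. For $a\le(1-\gamma)/4$ we get
\begin{equation}\label{onestep}
\|(I-aA)x\|^2\le\|x\|^2-a(1-\gamma)\|x\|_\Sigma^2,
\end{equation}
and likewise for $A^T$. Together with $\|(I-aA)^{-1}\|\le(1-2a)^{-1}\le e^{4a}$, this gives (a). Telescoping \eqref{onestep} gives (b), and also $\sum_{k=p}^{q-1}a_k\|\Gamma_{p,k}x\|_\Sigma^2\le C\|x\|^2$.

For (c), all the matrices involved commute. So for unit vectors $x,y$ and $p\le k<q$,
\[
|y^TA\Gamma_{p,q}x|=\big|(\Gamma_{k+1,q}^Ty)^T(A-a_kA^2)\Gamma_{p,k}x\big|\le3\|\Gamma_{k+1,q}^Ty\|_\Sigma\,\|\Gamma_{p,k}x\|_\Sigma .
\]
Multiply by $a_k$, sum over $k$, and apply the Cauchy--Schwarz inequality. The result is $(t_q-t_p)\|A\Gamma_{p,q}\|\le C$. Finally, with $v=\Gamma_{p,q}^Tw$, we have $(1-\gamma)\|v\|_\Sigma^2\le v^TA^Tv\le\|A\Gamma_{p,q}\|\,\|w\|^2$. \qed

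\subsection{Proof of Lemma \ref{lem:instance}}

The chain is irreducible. It is aperiodic because the cycle length is uniform on $\{\ell+1,\dots,2\ell\}$. The stationary probability of a state is the probability of its labels divided by the mean cycle length. So the $N$ states with nonzero feature have the same total probability for each of the six runs, and this probability is at least $1/24$. Hence $\Sigma$ is diagonal and
\[
\Sigma\succeq\tfrac1{24}\min\{2\eta^2,1/d\}\,I\succeq\omega I .
\]
In $E_\pi[\varphi(Y_0)r(Y_0)]$, runs 1 and 3 cancel and runs 5 and 6 have mean zero. Thus $x^*=0$ and $|\xi|=|r|\le1$.

For the mixing time, start two copies of the chain from any two states. Their next cycles begin at times in $[1,2\ell]$. Write the lag between these times as a sum of four integers in $[0,\ell/2]$. In each of the next four cycles, couple the two lengths so that, with probability at least $1/2$, the leading copy takes longer by the corresponding integer. With probability at least $1/16$, the copies then begin a cycle together by time $10\ell$, and from then on we give them the same labels. So any two rows of $P^{10\ell}$ are within $15/16$ in total variation. This coefficient is submultiplicative, $(15/16)^{11}<1/2$, and $110\ell\le\tau$. \qed

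\subsection{Proof of Lemma \ref{lem:cell}}

We need two auxiliary lemmas. The first is deterministic.

\begin{lemma}\label{lem:energy}
If $a_0\le(1-\gamma)/4$, then along every trajectory of the chain,
\[
\sum_{k=p}^{q-1}a_k\delta_k^2\le C\big(\|e_p\|^2+\sigma^2(t_q-t_p)\big).
\]
\end{lemma}

\begin{proof}
Let $y_k=\varphi(Y_k)^Te_k$. Then $y_k+\delta_k=\gamma y_{k+1}+\rho_k$, where
\[
\rho_k=\xi(Y_k,Y_{k+1})-\gamma a_k\delta_k\,\varphi(Y_{k+1})^T\varphi(Y_k).
\]
By convexity, $(y_k+\delta_k)^2\le y_{k+1}^2+2(\sigma^2+a_k^2\delta_k^2)/(1-\gamma)$. Therefore
\[
\|e_{k+1}\|^2-\|e_k\|^2\le a_k\big[(y_k+\delta_k)^2-y_k^2-(1-a_k)\delta_k^2\big]\le a_k\Big[y_{k+1}^2-y_k^2+\frac{2\sigma^2}{1-\gamma}-\frac{\delta_k^2}2\Big].
\]
Let $M=\max_{p\le k\le q}\|e_k\|^2$ and $M_0=\|e_p\|^2+2\sigma^2(t_q-t_p)/(1-\gamma)$. The stepsizes are non-increasing, so summation by parts gives $\sum_{k=p}^{n-1}a_k(y_{k+1}^2-y_k^2)\le a_pM$ for $p\le n\le q$. Hence
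\[
\|e_n\|^2+\tfrac12\sum_{k=p}^{n-1}a_k\delta_k^2\le M_0+M/4 .
\]
Maximizing over $n$ gives $M\le4M_0/3$. Taking $n=q$ then proves the lemma.
\end{proof}

\begin{lemma}\label{lem:occ}
Let $f_k:\Scal\to[0,\infty)$ vanish for all but finitely many $k$. Suppose that, for some $K>0$, $E[\sum_{k=n}^{n+\tau-1}f_k(Y_k)\mid Y_n=s]\le K$ for all $n$ and $s$. Then from any initial state, and for any $u>0$,
\[
\PP\Big(\sum_kf_k(Y_k)>3\sum_k\pi(f_k)+6Ku\Big)\le3e^{-u},\qquad\text{where }\pi(f)=\sum_s\pi(s)f(s).
\]
\end{lemma}

\begin{proof}
Let $F_n(s)=E[\sum_{k\ge n}(f_k(Y_k)-\pi(f_k))\mid Y_n=s]$. Split the sum into groups $j=0,1,\dots$ of $\tau$ terms each. Since $P^\tau$ at least halves the oscillation of a function, group $j$ has oscillation at most $2^{-j}K$ in $s$. As $\pi(F_n)=0$, we get $|F_n|\le2K$. So $D_n=1+F_n(Y_n)/(4K)$ lies in $[1/2,3/2]$, and
\[
E[D_{n+1}\mid Y_0,\dots,Y_n]=D_n-\frac{f_n(Y_n)-\pi(f_n)}{4K}\le D_n\exp\Big(-\frac{f_n(Y_n)-3\pi(f_n)}{6K}\Big).
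\]
Thus $D_n\exp\big(\sum_{k<n}(f_k(Y_k)-3\pi(f_k))/(6K)\big)$ is a supermartingale. Markov's inequality finishes the proof.
\end{proof}

We now prove Lemma \ref{lem:cell}. The right side of \eqref{cell} is a deterministic norm in $w$, and $8\cdot5^de^{-5u}\le e^{-u}$. By the net bound, it suffices to prove \eqref{cell} for one fixed $w$ with failure probability $8e^{-5u}$. Take $\|w\|=1$, and write $a=a_p$ and $Q=Q_{p,q}(w)\le C$.

\paragraph{A time-dependent Poisson equation.}
Let $w_k=\Gamma_{k+1,q}^Tw$ for $p\le k<q$, and $w_k=0$ for $k\ge q$. Define the following vectors in $\RR^{1+d}$:
\[
G_k(s,s')=a_k\,\big(w_k^T\varphi(s)\big)\,\big(\xi(s,s')/\sigma,\,-\psi(s,s')\big),\qquad\hat e_k=(\sigma,e_k).
\]
Put $\widetilde G_k=G_k-E_\pi G_k(Y_0,Y_1)$. Then $a_kw_k^TZ_k=\langle\widetilde G_k(Y_k,Y_{k+1}),\hat e_k\rangle$. On all possible transitions, $\|\widetilde G_k\|\le6a$. With $v_k^2=E_\pi\|\widetilde G_k(Y_0,Y_1)\|^2$, we have $\sum_kv_k^2\le5aQ$.

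Let
\[
g_k(s)=\sum_{s'}P(s,s')\widetilde G_k(s,s'),\qquad H_k=\sum_{j\ge0}P^jg_{k+j}.
\]
Then $H_k=g_k+PH_{k+1}$ and $H_q=0$. Write $\|g\|_\pi^2=\sum_s\pi(s)\|g(s)\|^2$, so that $\|g_k\|_\pi\le v_k$. The mixing assumption gives $\sum_{s'}|P^j(s,s')-\pi(s')|\le2^{1-\lfloor j/\tau\rfloor}$. Hence, for $\pi(g)=0$,
\[
\max_s\|P^jg(s)\|\le2^{1-\lfloor j/\tau\rfloor}\max_s\|g(s)\|,\qquad\|P^jg\|_\pi^2\le2^{2-\lfloor j/\tau\rfloor}\|g\|_\pi^2 .
\]
The second bound is the Cauchy--Schwarz inequality with weights $|P^j(s,s')-\pi(s')|\le P^j(s,s')+\pi(s')$. Summing over $j$, and using Young's convolution inequality, we obtain
\begin{equation}\label{H}
\max_s\|H_k(s)\|\le Ca\tau,\qquad\sum_{k\ge p}\|H_k\|_\pi^2\le Ca\tau^2Q .
\end{equation}

The vectors $\Delta_k=\widetilde G_k(Y_k,Y_{k+1})+H_{k+1}(Y_{k+1})-H_k(Y_k)$, $p\le k<q$, are martingale differences. Summation by parts gives
\begin{align}
\sum_{k=p}^{n-1}a_kw_k^TZ_k={}&\sum_{k=p}^{n-1}\langle\Delta_k,\hat e_k\rangle+\sum_{k=p+1}^{n-1}\langle H_k(Y_k),\hat e_k-\hat e_{k-1}\rangle\nonumber\\
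&+\langle H_p(Y_p),\hat e_p\rangle-\langle H_n(Y_n),\hat e_{n-1}\rangle .\label{parts}
\end{align}
For $n\le\zeta$, every $\hat e_k$ here has norm at most $\sigma+R$. So the last line has modulus at most $Ca\tau(\sigma+R)\le C(\sigma+R)\sqrt{a\tau u}$.

\paragraph{The martingale.}
Let $V_k(s)=E[\|\Delta_k\|^2\mid Y_k=s]$ for $p\le k<q$, and $V_k=0$ otherwise. By telescoping, any sum of at most $\tau$ consecutive $\Delta_k$ has norm at most $Ca\tau$. By orthogonality, Lemma \ref{lem:occ} therefore applies to $\{V_k\}$ with $K=Ca^2\tau^2$. Since $H_k(Y_k)$ is the conditional mean of $\widetilde G_k(Y_k,Y_{k+1})+H_{k+1}(Y_{k+1})$,
\[
\pi(V_k)\le v_k^2+2v_k\|H_{k+1}\|_\pi+\|H_{k+1}\|_\pi^2-\|H_k\|_\pi^2 .
\]
With \eqref{H} this gives $\sum_k\pi(V_k)\le Ca\tau$. So, except with probability $3e^{-5u}$,
\[
\sum_kV_k(Y_k)\le Ca\tau+Ca^2\tau^2u\le Ca\tau .
\]
Now apply \eqref{freedman} to the differences $\langle\Delta_k,\hat e_k\rangle\mathbf 1\{k<\zeta\}$. Except with a further probability $2e^{-5u}$, the first sum on the right of \eqref{parts} has modulus at most $C(\sigma+R)\sqrt{a\tau u}$ for all $n\le\min\{q,\zeta\}$.

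\paragraph{The drift.}
Apply Lemma \ref{lem:occ} to $f_k=\|H_k\|^2$, $p<k<q$, with $K=Ca^2\tau^3$. Except with probability $3e^{-5u}$,
\[
\sum_k\|H_k(Y_k)\|^2\le Ca\tau^2(Q+a\tau u).
\]
When $p<\zeta$, Lemma \ref{lem:energy} gives $\sum_{k=p+1}^{q}\|\hat e_k-\hat e_{k-1}\|^2\le Ca(R^2+\sigma^2T)$. By the Cauchy--Schwarz inequality, the second sum on the right of \eqref{parts} has modulus at most
\[
Ca\tau\big(\sqrt Q+\sqrt{a\tau u}\big)\big(R+\sigma\sqrt T\big)\le Ca\tau R+C\sigma\tau a\sqrt T\sqrt{a\tau u}+C\sigma\tau a\sqrt{TQ}.
\]
This is at most the right side of \eqref{cell}, which completes the proof for a single trajectory.

Under independent sampling, the terms $a_kw_k^TZ_k\mathbf 1\{k<\zeta\}$ are themselves martingale differences. They are bounded by $6a(\sigma+R)$, and their conditional variances add up to at most $5aQ(\sigma+R)^2$. So \eqref{freedman} applies directly. \qed

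\subsection{Proof of Corollary \ref{cor}}

As $\omega\downarrow0$, $\Lambda$ increases to $\Lambda_0=\sup_{m\ge n_0}a(m)\sqrt{b_{n_0}(m)}$. Monotonicity gives $b_{n_0}(m)\ge(m-n_0+1)a(m)$. In the other direction, if $a(k)\le\lambda k^{-1/3}$ for all $k\ge n_0\ge1$, then $b_{n_0}(m)\le\frac32\lambda m^{2/3}$. Therefore
\[
\limsup_{m\to\infty}m\,a(m)^3\ \le\ \Lambda_0^2\ \le\ \tfrac32\sup_{m\ge n_0}m\,a(m)^3 .
\]

If $a(n)\log n\to0$, then $\kappa\to0$ as $n_0\to\infty$. This applies in particular when $n\,a(n)^3$ is bounded. Theorem \ref{thm:upper} then gives (c) and the `if' parts of (a) and (b).

Conversely, suppose that $\limsup_mm\,a(m)^3>0$. For all large $n_0$ we have $\tau a(n_0)\le c_0$ and $\Lambda_0>2a(n_0)$. Letting $\omega\downarrow0$ in Theorem \ref{thm:lower}(a) gives
\[
\Rcal(n_0)\ge c\,\sigma\tau\Big(\limsup_{m\to\infty}m\,a(m)^3\Big)^{1/2},
\]
where the right side may be infinite. This proves both `only if' parts. \qed

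\end{document}
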